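\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\TB}{\mathrm{TB}}
\newcommand{\Rew}{\mathrm{Rew}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rad}{\mathcal{R}}

\title{Tight Menu-Size Bounds for Truthful Item-Acquiring Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A collector decides whether to acquire an item from an owner who knows its quality and wants it acquired. The collector sees one of $m$ noisy scores from an appraiser, and commits to a truthful mechanism that is monotone in the score. Shan, Zhang, Zhang and Wang bounded the loss from ignoring the owner by the appraiser's total bias. They also gave examples in which their simple mechanisms earn nothing although a larger menu earns a positive reward. For a single item, we determine the worst-case loss from allowing only $K$ menus, up to absolute constant factors, simultaneously for all $m\ge3$ and $K\ge1$. Per unit of total bias, the loss has order $\min\{1/q,m/q^2\}$, where $q$ is the largest integer with $\binom{q+m-2}{m-1}\le K$. The lower bound holds on instances where every mechanism with $K$ menus earns at most zero. In particular, for small fixed $\varepsilon$ and large $m$, a loss of $\varepsilon$ times the total bias takes $m^{\Theta(1/\varepsilon)}$ menus in the worst case. If scores increase stochastically with quality and qualities lie in $[0,1]$, the worst-case loss over all $m$ falls to $\Theta(1/K)$.
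\end{abstract}

\section{Introduction}
The party who asks for approval often knows more than the party who grants it. When no money changes hands, the decision maker can still learn from the applicant by letting her choose how an independent assessment will be used. Shan, Zhang, Zhang and Wang \cite{SZZW} formalized this as the \emph{item-acquiring problem}. An owner reports the quality of an item, an appraiser gives it a noisy score, and a collector acquires it with a probability that depends on both. Each report thus selects a \emph{menu}, which is a rule that turns scores into acquiring probabilities. Their two motivating applications show why the number of menus matters.

\emph{Conference reviewing.} A conference could offer several tracks, each with its own way of turning review scores into decisions. Authors must compare all the tracks, so only a short list is usable.

\emph{App review.} A platform could offer developers several approval policies. It then needs to know how much it loses by keeping the list short, and whether a finer grading scale calls for a longer list.

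Two results of \cite{SZZW} frame this question. The loss from ignoring the owner is at most the appraiser's \emph{total bias}, the expected distance between score and quality (their Theorem 2). Yet their Score-Only and Two Menu Mechanisms guarantee no positive fraction of the optimal reward (their Theorem 6). The latter is shown by two numerical examples with four scores. These results do not say how the loss decreases as menus are added, or how many menus are needed to earn anything at all. We answer both questions in the worst case.

\subsection{Our Contribution}
All results concern one item, finitely many qualities, and mechanisms that are incentive compatible and monotone in the score. Let $\OPT$ be the optimal reward, $\OPT_K$ the optimal reward with at most $K$ menus, and $\TB$ the total bias.

Our main result is a pair of matching bounds. For an explicit function $\varphi$, every instance with $m\ge3$ scores satisfies
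\[
\OPT-\OPT_K\le 8\,\varphi(m,K)\,\TB
\]
(Theorem~\ref{thm:upper}). Conversely, for every $m\ge3$ and $K\ge1$, some instance satisfies
\[
\OPT_K=0\qquad\text{and}\qquad \OPT\ge c_0\,\varphi(m,K)\,\TB>0
\]
(Theorem~\ref{thm:lower}). The constant $c_0$ depends on neither $m$ nor $K$. With logarithms to base $2$, and up to absolute constant factors,
\begin{equation}\label{eq:rates}
\varphi(m,K)\asymp
\begin{cases}
1, & K<m,\\[2pt]
\dfrac{\log(2m/\log K)}{\log K}, & m\le K\le 2^m,\\[8pt]
\dfrac1m\,K^{-2/(m-1)}, & K\ge 2^m.
\end{cases}
\end{equation}
The upper bound turns the total-bias guarantee of \cite{SZZW}, measured against the optimal mechanism, into one that decays at the best possible rate. The lower bound extends their separation to all mechanisms of any given menu size, and makes the forgone reward as large as it can be up to a constant. So in the worst case, earning anything takes about as many menus as being nearly optimal (Corollary~\ref{cor:size}).

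The hard instances above assume no order relation between qualities and scores, and the model requires none. We therefore also study appraisers whose scores increase stochastically with quality. For qualities in $[0,1]$, the worst-case loss over all $m$ is then $\Theta(1/K)$. Even in this class, for every $K$ there is an instance with $K+2$ scores on which $K$ menus earn nothing and $K+1$ menus earn a positive reward (Theorem~\ref{thm:ordered}).

\subsection{Related work}
The closest work is \cite{SZZW}. Besides the two results above, its Theorem 5 shows that some optimal mechanism has at most as many menus as there are qualities above the collector's bar. We know of no later improvement of these bounds. Su \cite{Su} uses an owner's ranking to improve noisy scores. Kattwinkel \cite{Kat} and Pereyra and Silva \cite{PS} characterize optimal mechanisms without transfers when the principal has a signal correlated with the agent's type.

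Menu size has mostly been studied for auctions. Hart and Nisan \cite{HN} prove multiplicative separations, and obtain additive guarantees by rounding. Babaioff, Gonczarowski and Nisan \cite{BGN} and Gonczarowski \cite{Gon} bound the menu size needed for nearly optimal revenue. Lahr and Niemeyer \cite{LN} connect multidimensional screening with indecomposable convex bodies. Lahr, Niemeyer and Pycia \cite{LNP} show that optimal screening menus are generically infinite. These works do not give rates for the item-acquiring problem.

Several of our tools are classical. For fixed $m$, the exponent $2/(m-1)$ in the upper bound is that of polytope approximation, due to Dudley \cite{Dud74} and to Bronshteyn and Ivanov \cite{BI}. Our labels adapt their argument and Minty's parametrization \cite{Min} to monotone menus. The three regimes in \eqref{eq:rates} resemble those of Sch\"utt's entropy estimates \cite{Sch}. Lower bounds for a single polytope do not suffice here: the reward is linear in the acquiring probabilities, so a hard instance must also defeat every mixture of small mechanisms. For this we use the quadratic scoring rule \cite{Bri}, random signs, and chaining \cite{Dud67}. The gadget for $m\le8$ follows Shephard's idea \cite{She} that an indecomposable polytope cannot be approximated by Minkowski sums of simpler ones.

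\section{Single-item Mechanisms}
We use the model of \cite{SZZW}. The item's quality $v$ lies in a finite set $V\subset\R$ and has probability $D(v)$. The scores are $s_1<\dots<s_m$, and we put $d=m-1$. An item of quality $v$ receives $s_j$ with probability $r_v(j)$, so $r_v$ lies in the probability simplex $\Delta\subset\R^m$. The collector gains $v-t$ by acquiring the item, where $t$ is the quality bar. The owner maximizes the probability of acquisition. The total bias is
\[
\TB=\sum_{v,j}D(v)\,r_v(j)\,|s_j-v|.
\]

A monotone mechanism assigns to each report a menu, which we also call a \emph{row}, from
\[
\X=\{x\in\R^m: 0\le x_1\le\dots\le x_m\le1\}.
\]
Its menu size is the number of distinct rows, so a mechanism that ignores the report has size $1$. For a finite nonempty set $A\subset\R^m$, write $u_A(r)=\max_{x\in A}x\cdot r$. A row is \emph{optimal at $r$} if it attains this maximum. An incentive-compatible mechanism with row set $A$ has reward
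\[
\Rew(A)=\sum_v D(v)(v-t)\,u_A(r_v).
\]
Conversely, every finite nonempty $A\subset\X$ gives such a mechanism, by assigning to each $v$ a row that is optimal at $r_v$. Hence $\OPT$ is the maximum of $\Rew(A)$, and $\OPT_K$ is the maximum subject to $|A|\le K$. The zero row shows that $\OPT_K\ge0$.

Let $N_m(q)=\binom{q+m-2}{m-1}$. This is the number of nondecreasing sequences of length $d$ in $\{1,\dots,q\}$. For $m\ge2$, define
\[
q(m,K)=\max\{q\ge1:N_m(q)\le K\},\qquad
\varphi(m,K)=\min\Bigl\{\frac1{q(m,K)},\frac m{q(m,K)^2}\Bigr\}.
\]
Norms of vectors are Euclidean. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We often use
\begin{equation}\label{eq:binom}
(1+b/a)^a\le\binom{a+b}{a}\le\bigl(e(1+b/a)\bigr)^a .
\end{equation}

We begin with a way to recognize rows that can replace one another.

\begin{lemma}\label{lem:label}
For each integer $q\ge1$, the pairs in $\X\times\Delta$ can be given \emph{$q$-labels}, taking at most $N_m(q)$ values, with the following property. Suppose $x,x'\in A\subset\X$ are optimal at $r,r'$ respectively, and $(x,r)$ and $(x',r')$ have the same label. Then
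\[
u_A(r)-x'\cdot r\le\min\Bigl\{\frac4q,\frac{2d}{q^2}\Bigr\}
\qquad\text{and}\qquad
\|r-r'\|\le\frac{4\sqrt d}{q}.
\]
\end{lemma}

\begin{proof}
Put $z_j=x_j-x_1+r_2+\dots+r_j$, so that $0=z_1\le\dots\le z_m\le2$. Divide $[0,2]$ into $q$ intervals of length $2/q$. The label records which intervals contain $z_2,\dots,z_m$. It takes at most $N_m(q)$ values.

For two pairs with the same label, let $a=x-x'$, $b=r-r'$, $w=z-z'$, and $F_j=b_1+\dots+b_j$. Then $w_1=0$ and $|w_j|\le2/q$. Since $F_0=F_m=0$,
\[
F\cdot b=\sum_jF_j(F_j-F_{j-1})=\tfrac12\|b\|^2.
\]
The vector $a+F-w$ is constant, and the entries of $b$ sum to zero. Therefore
\[
a\cdot b=w\cdot b-\tfrac12\|b\|^2.
\]
The right side is at most $(2/q)\sum_j|b_j|\le4/q$. It is also at most $\frac12\|w\|^2\le2d/q^2$. Optimality gives $a\cdot r\ge0\ge a\cdot r'$, so $0\le u_A(r)-x'\cdot r\le a\cdot b$. This proves the first claim. Finally, $a\cdot b\ge0$ implies $\|b\|\le2\|w\|\le4\sqrt d/q$.
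\end{proof}

Keeping one row per label already loses little. To make the loss proportional to the total bias, we also raise the kept rows on high scores. Call $s_j$ \emph{low} if $s_j<t$ and \emph{high} otherwise. Let $\theta\in\X$ be the indicator of the high scores.

\medskip\noindent{\bf The Compressed Menu Mechanism (CMM$(k)$).}
Start from an optimal row set $A$ and an integer $k\ge1$. Put $\eta=\min\{4/k,2d/k^2\}$ and $x^+=\min\{1,x+\eta\theta\}$, coordinatewise. The indices $i$ for which $s_i$ is low or $x_i+\eta<1$ form an initial segment $\{1,\dots,j(x)\}$. The row $x^+\in\X$ equals $x+\eta\theta$ on this segment and equals $1$ after it.

If $j(x)=0$ for some $x\in A$, offer only $x^+$, the all-ones row. Otherwise, do the following for each nonempty group $A_j=\{x\in A:j(x)=j\}$.
\begin{enumerate}
\item Let $P_j$ consist of the uniform distribution on the first $j$ scores, and of each $r_v$ conditioned on those scores whenever this is defined.
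\item Restrict the rows of $A_j$ to the first $j$ scores. Pair each $p\in P_j$ with a restricted row that is optimal at $p$, and compute the $k$-label of the pair.
\item For each label that occurs, keep the row $x$ of one such pair, and offer $x^+$.
\end{enumerate}

\begin{theorem}\label{thm:upper}
For all $m\ge2$ and $K\ge1$, every instance with $m$ scores satisfies
\[
\OPT-\OPT_K\le8\,\varphi(m,K)\,\TB .
\]
\end{theorem}

\begin{proof}
Let $\alpha_v$ be the probability that quality $v$ receives a low score, and put
\[
\mathcal E=\sum_{v>t}D(v)(v-t)\alpha_v+\sum_{v<t}D(v)(t-v)(1-\alpha_v).
\]
Each outcome counted here has $t$ between $v$ and the score, so $\mathcal E\le\TB$. Moreover, $\Rew(\{\theta\})$ is exactly $\mathcal E$ less than the reward from acquiring precisely the qualities above $t$. Thus $\OPT-\OPT_1\le\mathcal E$, which settles the case $q:=q(m,K)=1$.

For $q\ge2$, let $A'$ be the row set of CMM$(k)$ with $k=q-1$. Its size is at most
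\[
\sum_{j=1}^mN_j(k)=N_m(k+1)\le K.
\]
We claim that, for every $v$,
\begin{equation}\label{eq:sandwich}
u_A(r_v)-\eta\alpha_v\le u_{A'}(r_v)\le u_A(r_v)+\eta(1-\alpha_v).
\end{equation}
The second inequality holds because $x^+\le x+\eta\theta$. The first is trivial if the all-ones row is offered. Otherwise, let $x\in A_j$ be optimal at $r_v$, and let $\pi$ be the mass of $r_v$ on the first $j$ scores. By Lemma~\ref{lem:label}, some kept row $y\in A_j$ satisfies
\[
\sum_{i\le j}y_ir_v(i)\ge\sum_{i\le j}x_ir_v(i)-\eta\pi.
\]
(If $\pi=0$, any kept row of $A_j$ will do.) All low scores are among the first $j$, so
\[
y^+\cdot r_v=\sum_{i\le j}y_ir_v(i)+\eta(\pi-\alpha_v)+(1-\pi)\ge x\cdot r_v-\eta\alpha_v.
\]
This proves \eqref{eq:sandwich}. Use its first inequality for $v>t$ and its second for $v<t$ to get $\Rew(A)-\Rew(A')\le\eta\,\mathcal E$. Since $k\ge q/2$, we have $\eta\le8\varphi(m,K)$.
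\end{proof}

The lower bound will need three scores, because two menus are optimal when $m=2$. To see this, write $u_A$ as a function of the probability $p$ of $s_2$. It is convex, nondecreasing and piecewise linear, so it equals $a+\sum_i\nu_i\max\{b_i,p\}$ with $\nu_i\ge0$ and $b_i\in[0,1)$. Its last piece comes from a row, so $a\ge0$ and $a+\sum_i\nu_i\le1$. Hence $u_A$ is a convex combination of $0$, $1$ and functions $\max\{b,p\}$. Each of these needs at most two rows, and one of them earns at least $\Rew(A)$.

\section{Hard Instances}
Call an instance \emph{normalized} if its qualities, scores and bar lie in $[0,1]$. Such an instance has $\TB\le1$. Let $\Gamma(m,K)$ be the supremum of $\OPT$ over normalized instances with $m$ scores and $\OPT_K=0$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0\in(0,1]$ such that, for all $m\ge3$ and $K\ge1$, some normalized instance with $m$ scores has
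\[
\OPT_K=0\qquad\text{and}\qquad\OPT\ge c_0\,\varphi(m,K)\ge c_0\,\varphi(m,K)\,\TB>0.
\]
\end{theorem}

\begin{proof}
Write $q=q(m,K)$. Proposition~\ref{prop:code} below gives an absolute constant $y_0$ such that $\Gamma(m,K)\ge c/q$ whenever $q\le m/y_0$. Propositions~\ref{prop:chain} and~\ref{prop:gadget} give $\Gamma(m,K)\ge cK^{-2/d}/m$ for all $m\ge3$ and $K\ge1$. If $q>m/y_0$, then $K<\binom{q+d}{d}$ and \eqref{eq:binom} give
\[
K^{1/d}\le e(1+q/d)\le e(y_0+2)\,q/m,
\]
so $\Gamma(m,K)\ge cm/q^2$. In both cases $\Gamma(m,K)\ge c\,\varphi(m,K)$. The resulting instance has $\TB>0$ by Theorem~\ref{thm:upper}.
\end{proof}

Scaling the qualities, scores and bar by a common factor scales all rewards and $\TB$ by that factor. The two theorems therefore match at every positive level of total bias.

\begin{corollary}\label{cor:size}
For $m\ge3$, the estimates \eqref{eq:rates} hold. Moreover, the least $K$ that guarantees $\OPT-\OPT_K\le\varepsilon\,\TB$ on all instances with $m$ scores is
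\[
\Bigl(\Theta\Bigl(\frac1{m\varepsilon}\Bigr)\Bigr)^{(m-1)/2}\ \text{ if }0<\varepsilon\le\frac cm,
\qquad
(m\varepsilon)^{\Theta(1/\varepsilon)}\ \text{ if }\frac2m\le\varepsilon\le c.
\]
All implied constants are absolute. The same estimates hold for the least $K$ that guarantees $\OPT_K>0$ whenever $\OPT>\varepsilon\,\TB$.
\end{corollary}

\begin{proof}
We apply \eqref{eq:binom} to $\binom{q-1+d}{d}\le K<\binom{q+d}{d}$. If $K<m$, then $q=1$. If $m\le K\le2^m$, then $2\le q\le2d+1$. In this range $\varphi\asymp1/q$ and $\log K\asymp q\log(1+d/q)$. The latter gives $\log(2m/\log K)\asymp\log(1+d/q)$, and the middle estimate follows. If $K\ge2^m$, then $q\log(e(1+d/q))>d$, which forces $q\ge cd$. Hence $K^{1/d}\asymp q/d$ and $\varphi\asymp m/q^2$. This proves \eqref{eq:rates}.

For either guarantee, $8\varphi\le\varepsilon$ is sufficient and $c_0\varphi\le\varepsilon$ is necessary. The function $\varphi$ is nonincreasing in $K$, and $\varphi(m,2^m)\asymp1/m$. So when $\varepsilon\le c/m$, both conditions force $K\ge2^m$, and the last line of \eqref{eq:rates} applies. When $2/m\le\varepsilon\le c$, the choice $K=N_m(\lceil8/\varepsilon\rceil)$ suffices, while $c_0\varphi\le\varepsilon$ forces $q\ge c_0/\varepsilon$. By \eqref{eq:binom}, both $N_m(\lceil8/\varepsilon\rceil)$ and $N_m(\lceil c_0/\varepsilon\rceil)$ are $(m\varepsilon)^{\Theta(1/\varepsilon)}$.
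\end{proof}

\subsection{Tests and Random Signs}
A \emph{test} is a finite sum $L(u)=\sum_iw_iu(r^i)$ with $r^i\in\Delta$ and $w_i\ne0$. We write $\|L\|=\sum_i|w_i|$.

\begin{lemma}\label{lem:test}
(a) For every test $L$ there is a normalized instance with $\Rew(A)=L(u_A)/Z$ for all $A$, where $0<Z\le4\|L\|$.

(b) Let $\|L\|\le1$ and $\gamma>0$. Suppose $L(u_A)\le\gamma$ for all $A\subset\X$ with $|A|\le K$, and $L(u_{A^*})\ge2\gamma$ for some $A^*\subset\X$. Then $\Gamma(m,K)\ge\gamma/6$.
\end{lemma}

\begin{proof}
(a) Take $t=1/2$ and any $m$ scores in $[0,1]$. Choose distinct qualities $v_i$, in $[3/4,1]$ if $w_i>0$ and in $[0,1/4]$ if $w_i<0$. Set $r_{v_i}=r^i$ and $D(v_i)=w_i/(Z(v_i-t))$, where $Z=\sum_iw_i/(v_i-t)$.

(b) Let $e_m$ be the point mass on the top score, and put $L'(u)=L(u)-\gamma u(e_m)$. The number $\beta=u_A(e_m)$ is the largest entry of any row of $A$. If $\beta=0$, then $L'(u_A)=0$. If $\beta>0$ and $|A|\le K$, then $A/\beta\subset\X$, so $L(u_A)\le\beta\gamma$ and $L'(u_A)\le0$. On the other hand, $L'(u_{A^*})\ge\gamma$. Since $2\gamma\le1$, we have $\|L'\|\le3/2$. Apply (a) to $L'$.
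\end{proof}

Let $P\subset\Delta$ be a set of $M\ge2$ points, and let $g>0$. Call $P$ \emph{$g$-separated} if there are rows $x^r\in\X$ with $x^r\cdot r\ge x^{r'}\cdot r+g$ for all distinct $r,r'\in P$. Let $\sigma_r$, $r\in P$, be independent uniform signs. For a family $\mathcal W$ of functions on $P$, put
\[
\Rad(\mathcal W)=\mathbb E\sup_{w\in\mathcal W}\Bigl|\frac1M\sum_{r\in P}\sigma_rw(r)\Bigr|.
\]
Let $\mathcal U_K=\{u_A:A\subset\X,\ |A|\le K\}$.

\begin{lemma}\label{lem:signs}
If $P$ is $g$-separated and $\Rad(\mathcal U_K)\le g/4$, then $\Gamma(m,K)\ge g/24$.
\end{lemma}

\begin{proof}
Fix signs for which $L(u)=\frac1M\sum_r\sigma_ru(r)$ satisfies $|L|\le g/4$ on $\mathcal U_K$. Both signs occur, because $g\le1$ and the constant function $1$ is in $\mathcal U_K$. Let $A^\pm=\{x^r:\sigma_r=\pm1\}$. Separation gives $\sigma_r(u_{A^+}(r)-u_{A^-}(r))\ge g$ for every $r$. Hence $L(u_{A^+})\ge g/2$ or $-L(u_{A^-})\ge g/2$. Apply Lemma~\ref{lem:test}(b) to $L$ or $-L$ with $\gamma=g/4$.
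\end{proof}

The next lemma bounds $\Rad$ when rows are counted block by block. Its logarithm involves only the size of a block.

\begin{lemma}\label{lem:count}
Fix a partition of $P$ into blocks of size at most $T$, where $T\ge2$. Suppose each $w\in\mathcal W$ satisfies $|w|\le\eta$ and equals $u_{A_Q}-u_{A'_Q}$ on each block $Q$. Here the nonempty sets $A_Q,A'_Q\subset\R^m$ may depend on $w$, and $\sum_Q(|A_Q|+|A'_Q|)\le n$. Then
\[
\Rad(\mathcal W)\le C\eta\sqrt{nm\ln T/M}.
\]
\end{lemma}

\begin{proof}
Fix a block $Q$. Let $W_a\subset\R^Q$ consist of the restrictions of $u_A-u_{A'}$ with $|A|+|A'|\le a$. Unused rows can be deleted, so we need only consider $2\le a\le2T$.

Write $A$ and $A'$ as lists of $a$ vectors each, allowing repetitions. This gives a parameter in $\R^{2am}$. Comparing two vectors of the same list at a point of $Q$ defines a hyperplane. There are at most $a^2T\le4T^3$ such hyperplanes, and they create at most $(4T^3+1)^{2am}$ regions. On the closure of each region, $u_A-u_{A'}$ is linear in the parameter. So $W_a$ is covered by that many subspaces of dimension at most $2am$.

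The unit sphere of each subspace has a $\frac12$-net of size at most $5^{2am}$. A linear functional has norm at most twice its maximum on this net. Hoeffding's inequality and a union bound therefore give, for $z>0$,
\[
\Pr\Bigl[\sup_{0\ne w\in W_a}\frac{(\sigma\cdot w)^2}{a\|w\|^2}>z\Bigr]\le(25T^3)^{2am}e^{-az/8}.
\]
For $z=16m\ln(25T^3)+8\tau$, the right side is $e^{-a\tau}$. Let $Y_Q$ be the maximum over $a$ of the displayed supremum. For $\tau\ge1$ we have $\sum_{a\ge2}e^{-a\tau}\le e^{-\tau}$, so $\mathbb EY_Q\le Cm\ln T$.

Now take $w\in\mathcal W$ and put $n_Q=|A_Q|+|A'_Q|$. By Cauchy--Schwarz,
\[
\Bigl|\sum_r\sigma_rw(r)\Bigr|\le\eta\sum_Q\sqrt{n_QY_Q|Q|}\le\eta\sqrt n\,\Bigl(\sum_Q|Q|Y_Q\Bigr)^{1/2}.
\]
Take expectations and apply Jensen's inequality.
\end{proof}

\subsection{Many Scores}
When scores are plentiful, the score distributions can be the words of an error-correcting code.

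\begin{proposition}\label{prop:code}
There is an absolute constant $y_0$ such that $\Gamma(m,K)\ge c/q$ whenever $q=q(m,K)\le m/y_0$.
\end{proposition}

\begin{proof}
Put $y=m/q\ge y_0$, $\ell=12q$, and $a=\lfloor m/(2\ell)\rfloor\ge y/48$. Greedily choose words in $\{1,\dots,a\}^\ell$ that pairwise differ in at least $\ell/2$ positions. Each choice excludes at most $2^\ell a^{\ell/2}$ words. So we obtain
\[
M\ge(a/4)^{\ell/2}\ge(y/192)^{6q}
\]
words. Split the first $a\ell\le m/2$ score indices into $\ell$ groups of size $a$. A word selects one index $j$ from each group. Let $r$ be uniform on these $\ell$ indices and their mirror images $m+1-j$. Let $P$ be the set of these distributions, and let $x^r\in\X$ be the distribution function of $r$.

For independent $J\sim r$ and $J'\sim r'$, mirror symmetry gives
\[
x^{r'}\cdot r=\Pr[J'\le J]=\tfrac12(1+r\cdot r').
\]
We have $r\cdot r=1/(2\ell)$, and $r\cdot r'\le1/(4\ell)$ for $r'\ne r$. Thus $P$ is $g$-separated with $g=1/(8\ell)$.

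Apply Lemma~\ref{lem:count} with a single block and $A'_Q=\{0\}$. Since $M\le2^m$ and $\ell\le m$, it gives $\Rad(\mathcal U_K)^2/g^2\le CKm^4/M$. Also $K<\binom{q+d}{q}\le(2ey)^q$ and $m=qy\le(2y)^q$. Hence
\[
\frac{\Rad(\mathcal U_K)^2}{g^2}\le C\Bigl(\frac{(2e)^5\,192^6}{y}\Bigr)^q\le\frac1{16}
\]
when $y_0$ is large enough. Lemma~\ref{lem:signs} completes the proof.
\end{proof}

\subsection{Many Menus}
For very large $K$, one application of Lemma~\ref{lem:count} loses too much. We apply it at a sequence of scales, using the labels of Lemma~\ref{lem:label} to count rows.

\begin{proposition}\label{prop:chain}
For all $m\ge9$ and $K\ge1$, we have $\Gamma(m,K)\ge cK^{-2/d}/m$.
\end{proposition}

\begin{proof}
Let $\lambda\ge2$ be a large absolute integer, chosen at the end. The constants $C$ and $C_1$ in this proof do not depend on $\lambda$. Let $\kappa^*$ be the least power of two with $(\kappa^*)^d\ge K$, and put $k=\lambda\kappa^*\le2\lambda K^{1/d}$.

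\emph{Step 1: a separated set.}
At least $k^d/m$ vectors $p\in\{1,\dots,k\}^m$ share the same coordinate average $\bar p$. The number of integer vectors within distance $\sqrt m$ of a given one is at most $e^m(\sum_{i\in\mathbb Z}e^{-i^2})^m\le(2e)^m$. So we can greedily choose $M\ge(k/C)^d$ of these vectors at pairwise distance at least $\sqrt m$. Let $P\subset\Delta$ consist of the corresponding points
\[
r_j=\frac1m+\frac{p_j-\bar p}{mk}\in\Bigl(0,\frac2m\Bigr).
\]
Define
\[
x^r_j=\frac14\Bigl(\frac{2j}m+r_j-\frac{\|r\|^2}2\Bigr).
\]
Since $r_j\le2/m$ and $\|r\|^2\le2/m$, these rows lie in $\X$. Also $(x^r-x^{r'})\cdot r=\|r-r'\|^2/8$. Hence $P$ is $g$-separated with $g=1/(8mk^2)$. By Lemma~\ref{lem:signs}, it remains to prove $\Rad(\mathcal U_K)\le g/4$.

\emph{Step 2: approximations at each scale.}
For $\kappa\in\{1,2,4,\dots,\kappa^*\}$, partition the first $d$ coordinates by the grid of half-open cubes of side $H_\kappa=\lambda^d/(m\kappa)$. Call these cubes \emph{$\kappa$-boxes}. The partitions are nested and do not depend on the mechanism. Put $y=k/\kappa\ge\lambda$. A $\kappa$-box contains at most $T_\kappa=(\lambda^dy)^d$ points of $P$, and $\ln T_\kappa\le m^2y^2$.

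Fix $u=u_A\in\mathcal U_K$, and pair each $r\in P$ with a row that is optimal at $r$. In each $\kappa$-box, keep one pair for each $m\kappa$-label that occurs there. On that box, let $u_\kappa$ be the maximum of the kept rows. Lemma~\ref{lem:label} gives
\[
0\le u-u_\kappa\le\frac2{m\kappa^2}\quad\text{on }P.
\]
Points with the same label are within distance $4\sqrt d/(m\kappa)<H_\kappa$, so each label occurs in at most $2^d$ boxes. By \eqref{eq:binom}, $N_m(m\kappa)\le(3e\kappa)^d$. Summed over all boxes, the number of kept rows is therefore at most $(C\kappa)^d$.

\emph{Step 3: a finer approximation with as few rows.}
Put $H=H_{\kappa^*}=\lambda^{d+1}/(mk)$. In each $\kappa^*$-box that meets $P$, first select any of its pairs $(x,r)$. Then keep selecting pairs $(x,r)$ of the box that satisfy $(x-x')\cdot r>g/8$ for all rows $x'$ already selected in that box, until none remains. On the box, let $u_*$ be the maximum of the selected rows. Then $0\le u-u_*\le g/8$ on $P$.

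We claim that there are at most $(C\kappa^*)^d$ selections in total. Call a selection $(x,r)$ \emph{short} if every point of $\Delta$ at which $x$ is optimal is within distance $H$ of $r$. Call it \emph{long} otherwise. A row is selected at most once per box, and a row with a short selection is selected in at most $3^d$ boxes. So there are at most $3^dK\le(3\kappa^*)^d$ short selections.

To count the long selections, we use $16mk$-labels. For these labels, the two bounds of Lemma~\ref{lem:label} are at most $g/16$ and $\rho:=\sqrt d/(4mk)\le H$. The set where a row is optimal is convex. So for a long selection $(x,r)$, the row $x$ is optimal on a segment of length $H$ starting at $r$. Mark points $p$ at spacing $2\rho$ on the first half of this segment. This gives at least $H/(4\rho)=\lambda^{d+1}/\sqrt d$ marked pairs $(x,p)$.

All marked pairs arising from one box have distinct labels. For two marks of the same selection, this holds because they are more than $\rho$ apart. For different selections, let $x'$ be selected before $(x,r)$. The linear function $x-x'$ exceeds $g/8$ at $r$ and is nonnegative at the other end of the segment. It therefore exceeds $g/16$ at every mark of $(x,r)$, and Lemma~\ref{lem:label} rules out a shared label.

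If marks from different boxes share a label, their selected points are within distance $H+\rho\le2H$. So each label arises from at most $5^d$ boxes. The number of long selections is thus at most
\[
5^dN_m(16mk)\,\frac{\sqrt d}{\lambda^{d+1}}\le\Bigl(\frac{Ck}\lambda\Bigr)^d=(C\kappa^*)^d.
\]
This proves the claim.

\emph{Step 4: summing over scales.}
On $P$, write
\[
u=u_1+\sum_{\kappa=2,4,\dots,\kappa^*}(u_\kappa-u_{\kappa/2})+(u_*-u_{\kappa^*})+(u-u_*).
\]
The last term contributes at most $g/8$ to $\Rad(\mathcal U_K)$. Assign the other terms to the scales $1$, $\kappa$ and $\kappa^*$, respectively. Each scale receives at most two terms.

A term at scale $\kappa$ is bounded in absolute value by $1/\kappa^2=8mgy^2$. On each $\kappa$-box it is a difference of two maxima of rows, where we write $u_1$ as $u_1-u_{\{0\}}$. In total it uses at most $(C\kappa)^d$ rows, since each box of the previous scale splits into $2^d$ boxes. By Lemma~\ref{lem:count} and $M\ge(k/C)^d$, its contribution is at most
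\[
Cmgy^2\sqrt{(C/y)^d\,m^3y^2}\le g\,y^3(C_1/y)^{d/2}
\]
for an absolute constant $C_1$. Here powers of $m\le2^d$ have been absorbed into $C_1^{d/2}$. For $\lambda\ge C_1$, this is at most $C_1^4g/y$, because $d\ge8$. Summing over $y=\lambda,2\lambda,4\lambda,\dots$ gives
\[
\Rad(\mathcal U_K)\le\frac g8+\frac{4C_1^4g}\lambda .
\]
For large enough $\lambda$, this is at most $g/4$, and also $M\ge2$.
\end{proof}

\subsection{Few Scores}
The sum over scales needs $d$ to be large. For $3\le m\le8$ we use a gadget that cannot be profitable without a row of its own. Constants that depend on $m$ are absolute in this range.

Let $E=\{p\in\R^m:\sum_jp_j=0\}$ and $\mu(p)=\max_jp_j$. The set $\Omega=\{p\in E:\mu(p)\le3\}$ is a simplex. Put $f_0(p)=1$, $f_j(p)=p_j$ for $1\le j\le m$, and $f=\max_{0\le a\le m}f_a$.

\begin{lemma}\label{lem:rigid}
There is a finite linear combination $L_0$ of evaluations at points of $\Omega$ that vanishes on affine functions, has $L_0(f)=1$, and has the following property. If $u$ is a maximum of finitely many affine functions and $L_0(u)>0$, then there are $\beta\ge L_0(u)$ and an affine function $h$ with $|u-h-\beta f|\le\beta/4$ on $\Omega$.
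\end{lemma}

\begin{proof}
Let $\Omega_a=\{p\in\Omega:f_a(p)=f(p)\}$, and let $o_a$ be the average of the vertices of this polytope. Define
\[
J(u)=\sum_{a=0}^m\ \sum_{p\text{ vertex of }\Omega_a}\bigl(u(p)-u(o_a)\bigr).
\]
Then $J$ vanishes on $f$ and on affine functions. Let $h_a$ be an affine piece of $u$ that is active at $o_a$. The function $u-h_a$ is convex and nonnegative, and its sum over the vertices of $\Omega_a$ is the $a$-th term of $J(u)$. Hence $0\le u-h_a\le J(u)$ on $\Omega_a$. It follows that $|h_a-h_b|\le J(u)$ on $\Omega_a\cap\Omega_b$.

The quantity $\max_{a,b}\max_{\Omega_a\cap\Omega_b}|h_a-h_b|$ is a seminorm on tuples of affine functions. Suppose it vanishes on a tuple. For $j\ge1$, the set $\Omega_0\cap\Omega_j$ is a facet of $\Omega_0$, so $h_j-h_0=\beta_j(p_j-1)$ for some $\beta_j$. Since $m\ge3$, any two of $\Omega_1,\dots,\Omega_m$, say $\Omega_i$ and $\Omega_j$, share a point with $p_i=p_j=2$. So all $\beta_j$ are equal, and the tuple has the form $(h+\beta f_a)_a$.

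Norms on the finite-dimensional quotient by this kernel are equivalent. Hence there is a constant $C_2$ such that, for every $u$, some $h$ and $\beta$ satisfy $|u-h-\beta f|\le C_2J(u)$ on $\Omega$.

Take $p=(1,-1,0,\dots,0)$, and put $G(u)=u(0)-2u(p)+u(2p)$. Then $G$ vanishes on affine functions and $G(f)=1$, so $G(u)\le\beta+4C_2J(u)$. The combination $L_0=G-8C_2J$ therefore satisfies $L_0(u)\le\beta-4C_2J(u)$. If $L_0(u)>0$, then $\beta\ge L_0(u)$ and $C_2J(u)\le\beta/4$.
\end{proof}

\begin{proposition}\label{prop:gadget}
For $3\le m\le8$ and all $K\ge1$, we have $\Gamma(m,K)\ge cK^{-2/d}$.
\end{proposition}

\begin{proof}
Let $B=\lambda K$ for a large absolute integer $\lambda\ge2$. From a grid, choose points $z^1,\dots,z^B\in\Delta$ with all coordinates at least $1/(2m)$ and pairwise distances at least $\delta=cB^{-1/d}\le1/m$. Let $\rho\le\delta/4$ be a fixed multiple of $\delta$ such that $\rho\Omega$ lies in the ball of radius $\delta/4$ about $0$. The sets $z^i+\rho\Omega$ are disjoint subsets of $\Delta$. Let $L_i(u)$ be $L_0$ applied to $p\mapsto u(z^i+\rho p)$, and put $L=\frac1B\sum_iL_i$.

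\emph{Small row sets.}
Let $u\in\mathcal U_K$, and let $x^i$ be optimal at $z^i$. Suppose $L_i(u)>0$, and take $h,\beta$ from Lemma~\ref{lem:rigid}. For $j\ne i$, write $z^j=z^i+\rho bp$ with $\mu(p)=1$ and $b>3$. Consider the convex function $\psi(a)=u(z^i+\rho ap)-h(ap)$. The values $\psi(0),\psi(1),\psi(3)$ are within $\beta/4$ of $\beta,\beta,3\beta$, respectively.

The row $x^i$ gives a supporting line of $\psi$ at $0$, whose slope is at most $\psi(1)-\psi(0)\le\beta/2$. The row $x^j$ gives one at $b$, whose slope is at least $(\psi(3)-\psi(1))/2\ge3\beta/4$. Thus $\rho(x^j-x^i)\cdot p\ge\beta/4$. So the projections of $x^i$ and $x^j$ onto $E$ are at distance at least $cL_i(u)/\rho$.

In particular, at most $K$ of the numbers $L_i(u)$ are positive. The projections lie in a bounded subset of the $d$-dimensional space $E$. Comparing volumes shows that the $n$-th largest positive $L_i(u)$ is at most $C\rho n^{-1/d}$. Since $d\ge2$,
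\begin{equation}\label{eq:small}
L(u)\le\frac{C\rho K^{1-1/d}}B\le\frac{C\rho^2}{\sqrt\lambda}.
\end{equation}

\emph{A large row set.}
For $1\le i\le B$ and $0\le a\le m$, define
\[
\psi_{i,a}(r)=\|r\|^2-\|r-z^i\|^2+\rho^2f_a\bigl((r-z^i)/\rho\bigr).
\]
These functions are affine and uniformly bounded on $\Delta$. So $\psi_{i,a}(r)=w^{i,a}\cdot r$ for uniformly bounded vectors $w^{i,a}$. For a small absolute $\tau>0$, all the rows $\frac1{m+1}(1,\dots,m)+\tau w^{i,a}$ lie in $\X$. Let $A^*$ be the set of these rows.

Let $r\in z^i+\rho\Omega$. Then $\psi_{i,0}(r)\ge\|r\|^2-\delta^2/16$. For $j\ne i$, the distance $R=\|r-z^j\|$ is at least $3\delta/4$, so
\[
\psi_{j,a}(r)\le\|r\|^2-R^2+\rho R\le\|r\|^2-3\delta^2/8.
\]
Hence on $z^i+\rho\Omega$, the function $u_{A^*}$ is affine plus $\tau\rho^2f((r-z^i)/\rho)$. This gives $L(u_{A^*})=\tau\rho^2$.

Choose $\lambda$ so that \eqref{eq:small} is at most $\tau\rho^2/2$. Since $\|L\|\le C$, Lemma~\ref{lem:test}(b), applied to $L/C$, gives $\Gamma(m,K)\ge c\rho^2\ge cK^{-2/d}$.
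\end{proof}

\section{Stochastically Ordered Scores}
Call an instance \emph{ordered} if $r_{v'}$ first-order stochastically dominates $r_v$ whenever $v'>v$. This assumption gives a guarantee that does not depend on the number of scores.

\begin{theorem}\label{thm:ordered}
(a) Every normalized ordered instance satisfies $\OPT-\OPT_K\le1/K$ for all $K\ge1$.

(b) For all integers $n>K\ge1$, there is a normalized ordered instance with $n+1$ scores and exactly $n$ qualities above the bar such that
\[
\OPT_K=0\qquad\text{and}\qquad\OPT\ge\frac{n-K}{192\,n^2}.
\]
\end{theorem}

\begin{proof}
(a) Let $A$ be optimal, and divide $[0,1]$ into $K$ intervals of length $1/K$. Group the qualities by the interval that contains $u_A(r_v)$. From each group, keep a row $x$ that is optimal for its lowest quality $v_0$. Rows are monotone, so every $v$ in the group has
\[
x\cdot r_v\ge x\cdot r_{v_0}\ge u_A(r_v)-1/K.
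\]
No acquiring probability rises, and none falls by more than $1/K$. The loss is at most $1/K$.

(b) For $1\le i,j\le n$, let $E_j$ be the set of the $j$ highest scores, and put
\[
b_j=\frac{n+j}{4n},\qquad \omega_{ij}=1+\frac{n+i-|i-j|}{2n}\in[1,2].
\]
Define $r^0,\dots,r^n$ by $r^0(E_j)=b_j$ and $r^i(E_j)=b_j\omega_{ij}$. These numbers lie in $[0,1]$. They are nondecreasing in $j$, because $b_{j+1}/b_j\ge1+\frac1{2n}\ge\omega_{ij}/\omega_{i,j+1}$, so they define distributions. They are also nondecreasing in $i$, so $r^0,\dots,r^n$ increase stochastically.

Let $\bar\omega=\frac1n\sum_i\omega_{ii}$ and $\delta=(n-K)/(4n^2)$. Consider the test
\[
L(u)=\frac1n\sum_{i=1}^nu(r^i)-(\bar\omega-\delta)\,u(r^0).
\]
Let $|A|\le K$ and $\beta=u_A(r^0)$. If $\beta=0$, then every row is zero and $L(u_A)=0$. Otherwise, write a row as $x=y_0\mathbf 1+\sum_jy_j\mathbf 1_{E_j}$ with all $y_j\ge0$. Then $y_0+\sum_jy_jb_j\le\beta$. Set $\pi_j=y_jb_j/\beta$, and increase $\pi_1$ until $\pi$ is a probability vector. The added mass is at least $y_0/\beta$. Writing $\mu_x=\sum_jj\pi_j$, we get
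\[
x\cdot r^i\le\beta\sum_j\pi_j\omega_{ij}\le\beta\Bigl(\omega_{ii}-\frac{|i-\mu_x|}{2n}\Bigr).
\]
At least $n-K$ indices $i$ are at distance at least $1/2$ from every $\mu_x$, $x\in A$. Hence $\frac1n\sum_iu_A(r^i)\le\beta(\bar\omega-\delta)$, which means $L(u_A)\le0$.

The $n$ rows $\mathbf 1_{E_j}/(4b_j)$ lie in $\X$. They give $u(r^0)=1/4$ and $u(r^i)\ge\omega_{ii}/4$, so $L(u)\ge\delta/4$. Apply Lemma~\ref{lem:test}(a), choosing the qualities to increase with $i$. Since $\|L\|\le3$, we obtain $\OPT\ge\delta/48$.
\end{proof}

Taking $n=2K$ shows that the rate $1/K$ is tight over ordered instances. Taking $n=K+1$ gives $\OPT_K=0<\OPT_{K+1}$. So the separation of \cite{SZZW} occurs between every two consecutive menu sizes. Their bound of one menu per quality above the bar cannot be lowered, even if the goal is only a positive reward.

\section{Conclusion and Future Work}
For a single item and at least three scores, we determined the worst-case cost of a bounded menu size up to absolute constants, jointly in the number of menus, the number of scores and the total bias. This cost is already attained, up to a constant, on instances where small mechanisms earn nothing. Stochastically ordered scores reduce the worst-case cost on normalized instances to $\Theta(1/K)$.

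Three questions remain. We have not determined the constant in the exponent of $m^{\Theta(1/\varepsilon)}$. For ordered instances, our tight example uses $2K+1$ scores, and the rate may be faster when there are far fewer. Finally, our bounds do not cover the multi-item setting of \cite{SZZW}, where the owner's reports about different items can be played off against one another.

\end{document}
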